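# Batch Interpolation Switching-Method for systems of nonlinear equations, and the order attainable with $p$ simultaneous evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A derivative-free hybrid method for $n$ nonlinear equations is described, in which each iteration makes at most $p$ simultaneous evaluations. It converges from any starting point whose level set is compact and carries an invertible Jacobian. If the Jacobian is locally Lipschitz, the R-order is at least the positive root of $t^{q+1}-t^q-1$ with $q=\lfloor n/p\rfloor$, and no deterministic method with $p$ simultaneous evaluations guarantees more. For $p=2k+1$, this replaces the index $\lceil n/k\rceil-1$ of Bellavia, Gasparo and Macconi by $\lfloor n/(2k+1)\rfloor$.

The optimal deterministic order is also found for maps with Hölder continuous $d$th derivatives, provided $p\ge\binom{n+d-1}{n}$. For $C^\infty$ maps it is found up to an error exponentially small in $n$, provided $p/n$ has a limit in $(0,1)$ whose reciprocal is not an integer. For certain other batch sizes and smoothness classes, a clustered variant is optimal.

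*Keywords:* Nonlinear systems; Parallel secant method; Direct search method; Optimal order; Polynomial interpolation

*AMS classification:* 65H10; 65Y05; 65Y20

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be known only through its values, and suppose that a solution of

$$F(x)=0\tag{1}$$

is wanted from a possibly poor initial guess. When evaluations are costly and $p$ of them can be made at once, the basic question is how high an order of convergence these $p$ values can support.

Write $\tau_q$ for the positive root of $t^{q+1}-t^q-1$; it decreases as $q$ grows. Building on Polak [15] and Mukai [13], Bellavia, Gasparo and Macconi [1] coupled a coordinate search with a secant scheme that renews $k$ Jacobian columns at a time. Their PUS-Method eventually uses $2k+1$ evaluations per iteration. For $C^2$ maps with a bounded level set and invertible Jacobian, they proved global convergence with R-order at least $\tau_{\lceil n/k\rceil-1}$.

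Several other results are related.

- Wolfe's secant method [18] has order $\tau_n$ when its steps stay uniformly independent [8, 14], and safeguarded versions exist [3, 6, 11]. Its evaluations must be made one after another.
- Block Broyden methods [10] use several columns at once. Their error bounds have the form $\exp(-ci^2)$ after $i$ iterations, which gives no R-order above one.
- Parallel iterations for one equation were studied by Miranker [12] and Winograd [17].
- Limits on the order of sequential methods appear in [2, 19] and, for methods without memory, in [4, 5].

We know of no earlier determination of the best order for $n\ge2$ and $p\ge2$. That range is the subject of this paper.

We keep the switching principle of [1], but replace column updating by interpolation on batches of points placed at shrinking scales. The result is called the BIS-Method (Batch Interpolation Switching-Method). Under the assumptions of [1] and with the same $2k+1$ evaluations, its order is at least $\tau_{\lfloor n/(2k+1)\rfloor}$. This exceeds the order in [1] for every $k<n$. We prove that it is optimal among deterministic methods with that many simultaneous evaluations.

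We then ask what further smoothness can add. The method remains optimal for $C^{d,\alpha}$ maps when $p\ge\binom{n+d-1}{n}$. In high dimension, with $p/n$ as in the abstract, even infinite smoothness improves on $\tau_{\lfloor n/p\rfloor}$ only by an exponentially small amount. Some batch sizes behave differently: for $p=n(n+3)/2$ and $C^{3,1}$ maps, the optimal order is $1+\sqrt3$ in every dimension, and a clustered variant attains it. Outside the exactly solved cases we give two-sided bounds, and the exact value is left open.

## 2. The BIS-Method

Norms of vectors and matrices are Euclidean and spectral, and $e_1,\dots,e_n$ are the coordinate vectors. An *iteration* evaluates $F$ on a batch of at most $p$ points, all chosen before any of their values is known.

Fix $s=d+\alpha$, where $d\ge1$ is an integer and $0<\alpha\le1$. A map has *smoothness $s$* if its $d$th derivatives are locally $\alpha$-Hölder. Thus $s=2$ means a locally Lipschitz Jacobian.

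Let $\Pi_l$ be the space of polynomials of degree at most $l$ in $n$ variables, and put

$$N_l=\dim\Pi_l=\binom{n+l}{n},\qquad q_l=\lceil N_l/p\rceil-1\quad(l\ge0),\qquad q_{-1}=0,\qquad Q=q_d .$$

Let $\sigma=\sigma(n,p,s)$ be the unique solution greater than $1$ of

$$\sigma=\sum_{l=0}^{d-1}\sigma^{-q_l}+\alpha\,\sigma^{-q_d}.\tag{2}$$

The method combines two schemes, which we first describe separately.

**The coordinate search.** Let $f=\frac12\|F\|^2$. Given a base point $x$ and a steplength $\varepsilon$, a *sweep* evaluates the points $x\pm\varepsilon e_l$ in $\lceil 2n/p\rceil$ iterations. If one of them has $f$-value at most $f(x)-\varepsilon^2$, it becomes the base point. Otherwise $\varepsilon$ is halved. This is the usual search with sufficient decrease [9].

**The interpolation run.** Choose $Q+1$ *patterns* $\Xi_0,\dots,\Xi_Q$, each an ordered list of $p$ points in the unit ball, and extend them periodically. From a base point $x$ with $0<\|F(x)\|<1$, set

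$$\rho=\|F(x)\|^{1/(2+\sigma^Q)},\qquad \delta_j=\rho^{1+\sigma^j},\qquad z_0=\dots=z_Q=x.\tag{3}$$

Step $j$ evaluates $F$ on the batch $Y_j=z_j+\delta_j\Xi_j$.

For $j\ge Q$, list the points of $Y_j,Y_{j-1},\dots,Y_{j-Q}$ in this order and keep the first $N_d$ as nodes. Let $M_j\in(\Pi_d)^n$ interpolate $F$ at these nodes. The next centre is obtained, without further evaluations, from

$$H_j=M_j'(z_j),\qquad w_0=z_j,\qquad w_{l+1}=w_l-H_j^{-1}M_j(w_l),\qquad z_{j+1}=w_d.\tag{4}$$

The run *fails* if the interpolation problem or $H_j$ is singular, or if one of the following tests is violated:

$$\max_{y\in Y_j}\|F(y)\|\le\delta_j/\rho,\qquad \|z_{j+1}-z_j\|\le\delta_j.\tag{5}$$

**Admissible patterns.** Node number $\nu$ has *age* $a(\nu)=\lceil\nu/p\rceil-1$ and comes from a point $\xi_{j,\nu}$ of $\Xi_{j-a(\nu)}$. For $1\le\nu\le N_d$ and multi-indices $|\beta|\le d$, define

$$(\Lambda_j)_{\nu\beta}=\begin{cases}\xi_{j,\nu}^{\,\beta}&\text{if }q_{|\beta|-1}\le a(\nu)\le q_{|\beta|},\\0&\text{otherwise.}\end{cases}\tag{6}$$

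There are at most $Q+1$ distinct matrices $\Lambda_j$. The patterns are *admissible* if all of them are nonsingular. This condition does not involve $F$.

Almost every choice of patterns is admissible. Indeed, order the multi-indices by degree. If $N_{l-1}<\nu\le N_l$, with $N_{-1}=0$, then the $\nu$th multi-index has degree $l$ and $q_{l-1}\le a(\nu)\le q_l$. Hence no diagonal entry of (6) is suppressed. Regard the coordinates of the pattern points as indeterminates. Different permutations then contribute different monomials to $\det\Lambda_j$, so this determinant is a nonzero polynomial.

The complete method is as follows.

```
0. Given x = x^(0), ε > 0, p, s and admissible patterns
1. If F(x) = 0, stop
2. If ||F(x)|| < 1, then
       Initialize a run by (3)
       For j = 0, 1, 2, ... do
           Evaluate F on Y_j
           If j ≥ Q, compute M_j and z_(j+1) by (4)
           If the run fails, leave the loop
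       Replace x by a point of least residual among x
           and the points evaluated in the run
   endif
3. Perform one sweep, updating x or ε
4. Go to step 1
```

The approximation $x^{(i)}$ after $i$ iterations is the latest centre while a run is in progress, and the base point otherwise. If the method stops, the sequence is continued as a constant.

## 3. Convergence results

We use three assumptions.

(i) The level set $\mathcal C=\{x:\|F(x)\|\le\|F(x^{(0)})\|\}$ is compact and lies in an open set $\Omega$.

(ii) $F$ has smoothness $s$ on $\Omega$.

(iii) The Jacobian $J(x)$ is invertible for $x\in\mathcal C$.

For $s=2$ these follow from the assumptions of [1], where closedness of the level set is tacit. The zero set $X$ is compact and discrete, hence finite. The R-order of a sequence $x^{(i)}\to x^*$ is $\liminf_i\big|\log\|x^{(i)}-x^*\|\big|^{1/i}$.

In the next two lemmas, constants $C$ do not depend on $j$ or $\rho$. Put $\kappa=\frac12\min\{1,s-1\}$.

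**Lemma 3.1.** *Assume* (i)–(iii). *Let $x^*\in X$, and let $T$ be the Taylor polynomial of $F$ of degree $d$ at $x^*$. Suppose that $\rho$ is sufficiently small, $j\ge Q$, and*

$$\|z_l-x^*\|\le\rho^\kappa\delta_l\qquad(0\le l\le j).\tag{7}$$

*Then $M_j$ is uniquely defined, and there is a number $\eta_j$ such that*

$$\max_{\|x-x^*\|\le\delta_j}\|M_j(x)-T(x)\|\le C\eta_j,\qquad \delta_j^{d+1}\le\eta_j\le2\rho^{2\kappa}\delta_{j+1}.\tag{8}$$

**Proof.** Define $\gamma_d=\delta_{j-q_d}^{\alpha}$ and $\gamma_l=\delta_{j-q_l}\gamma_{l+1}$ for $l<d$. For $0\le a\le Q$, put

$$W_a=\max_{0\le l\le d}\gamma_l\,\delta_{j-a}^{\,l}.$$

The ratio of term $l+1$ to term $l$ is $\delta_{j-a}/\delta_{j-q_l}$, and consecutive radii have ratio at most $\rho^{\sigma-1}$. The maximum is therefore attained exactly when $q_{l-1}\le a\le q_l$. Every other term is at most $\rho^{\sigma-1}W_a$. The term $l=d$ also gives $W_a\ge\delta_{j-a}^s$.

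Seek the interpolant in the form

$$M_j(x)=T(x)+\sum_{|\beta|\le d}b_\beta\,\gamma_{|\beta|}(x-x^*)^\beta .$$

By (7), a node $y_\nu$ of age $a$ satisfies $y_\nu-x^*=\delta_{j-a}(\xi_{j,\nu}+\zeta_\nu)$ with $\|\zeta_\nu\|\le\rho^\kappa$. Its interpolation condition, divided by $W_a$, is

$$\sum_\beta\frac{\gamma_{|\beta|}\delta_{j-a}^{|\beta|}}{W_a}(\xi_{j,\nu}+\zeta_\nu)^\beta\,b_\beta=\frac{F(y_\nu)-T(y_\nu)}{W_a}.$$

The right-hand side is bounded, by Taylor's theorem. The coefficient matrix tends to $\Lambda_j$ as $\rho\to0$, uniformly in $j$. Thus the system is uniquely solvable and $\|b_\beta\|\le C$.

For $\|x-x^*\|\le\delta_j$ we obtain $\|M_j(x)-T(x)\|\le CW_0=C\gamma_0$. Take $\eta_j=\gamma_0$. Then $\eta_j\ge\delta_j^s\ge\delta_j^{d+1}$, and (2) gives

$$\eta_j=\rho^{s+\sigma^{j+1}}=\rho^{s-1}\delta_{j+1}.\qquad\square$$

**Lemma 3.2.** *Under* (i)–(iii), *a run started at $x\in\mathcal C$ with sufficiently small $\|F(x)\|>0$ never fails.*

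**Proof.** By compactness and (iii), there is $x^*\in X$ with

$$\|x-x^*\|\le C\|F(x)\|=C\rho\,\delta_Q .$$

So (7) holds up to index $Q$ when $\rho$ is small.

Assume (7) up to some $j\ge Q$. From (8) and equivalence of norms on $\Pi_d$, after scaling,

$$\|H_j-J(x^*)\|\le C(\delta_j+\eta_j/\delta_j).$$

Hence $H_j$ is invertible and $\|H_j^{-1}\|\le C$. If $\|w_l-x^*\|\le\delta_j$, then

$$M_j(w_l)=J(x^*)(w_l-x^*)+O(\|w_l-x^*\|^2+\eta_j).$$

Substitution in (4) gives

$$\|w_{l+1}-x^*\|\le C(\delta_j\|w_l-x^*\|+\eta_j)\le\delta_j .$$

After $d$ steps,

$$\|z_{j+1}-x^*\|\le C(\delta_j^{d+1}+\eta_j)\le C\rho^{2\kappa}\delta_{j+1}\le\rho^\kappa\delta_{j+1}.$$

Thus (7) holds for all $j$. It implies $\|F(y)\|\le C\delta_j$ on $Y_j$ and $\|z_{j+1}-z_j\|\le2\rho^\kappa\delta_j$, so both tests (5) are passed. Since $X$ is finite, one threshold for $\rho$ serves all zeros. □

**Theorem 3.3.** *Let $n,p\ge1$ and $1<s<\infty$. Under* (i)–(iii), *the BIS-Method converges to some $x^*\in X$, and there are $C>0$ and $\theta\in(0,1)$ with*

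$$\|x^{(i)}-x^*\|\le C\theta^{\sigma^i}.$$

*In particular, its R-order is at least $\sigma(n,p,s)$.*

**Proof.** We may assume that the method does not stop. Suppose that no run is infinite, so that infinitely many sweeps occur. The value of $f$ at the base point never increases, and a successful sweep lowers it by at least $\varepsilon^2$. Hence infinitely many sweeps are unsuccessful, and $\varepsilon\to0$.

Along a subsequence of unsuccessful sweeps, the base points tend to some $\bar x\in\mathcal C$ and satisfy

$$f(x\pm\varepsilon e_l)-f(x)>-\varepsilon^2\qquad(l=1,\dots,n).$$

Dividing by $\varepsilon$ and passing to the limit gives $J(\bar x)^{\mathrm T}F(\bar x)=0$. Thus $F(\bar x)=0$ and the base residuals tend to zero. By Lemma 3.2 some run never fails, a contradiction.

In an infinite run, the second test in (5) shows that the centres converge to a point $x^*$, with

$$\|z_j-x^*\|\le\sum_{l\ge j}\delta_l\le C\rho^{\sigma^j}.$$

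By the first test, the batches eventually lie in $\mathcal C$ and their residuals tend to zero. So $x^*\in X$. Finally, $x^{(i)}=z_{i-i_0}$ for a fixed $i_0$ and all large $i$. □

**Corollary 3.4.** *Under* (i)–(iii) *with $s=2$, the R-order is at least $\tau_{\lfloor n/p\rfloor}$. For $p=2k+1$ and $1\le k<n$, this is strictly larger than $\tau_{\lceil n/k\rceil-1}$.*

**Proof.** Here $q_0=0$ and $q_1=\lfloor n/p\rfloor$, so (2) is the equation for $\tau_{q_1}$. If $m=\lceil n/k\rceil\ge2$, then $n\le mk<(m-1)(2k+1)$, and hence $q_1<m-1$. □

In particular, order two is reached once $k\ge n/2$, whereas the bound in [1] requires $k=n$.

For the rest of the paper, define $r\ge1$ and $q\ge1$ by

$$N_{r-1}\le p<N_r,\qquad q=q_r .$$

For an integer $a\ge0$ and a real $b>0$, let $\lambda(a,b)$ be the root greater than $r$ of

$$t^a(t-r)=b.$$

The next variant applies when $p$ is slightly below $N_r$. It recovers missing derivatives by Hermite interpolation, an idea from scalar iterations with memory [16].

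**Theorem 3.5.** *Suppose that*

$$r+1\le s\le2r,\qquad N_r-p\le\binom{n-1+\lfloor2r-s\rfloor}{n-1}.\tag{9}$$

*Then a variant of the BIS-Method, with at most $p$ simultaneous evaluations, converges under* (i)–(iii) *with R-order at least $\lambda(1,s-r)$.*

**Proof.** Let $t=\lambda(1,s-r)$, so that $t<r+1$. In (3) and (4), replace $\sigma,Q,d$ by $t,1,r$. The batches and models are changed as follows.

Put $u_j=z_j+\delta_je_1$. Choose an orthogonal matrix $O_j$ whose first column points from $u_j$ to $u_{j-1}$. Take $O_0=I$, and declare failure if $u_j=u_{j-1}$.

Let $\mathcal I$ consist of all $|\beta|\le r$, except those with $|\beta|=r$ and $\beta_2+\dots+\beta_n\le2r-s$. By (9), $|\mathcal I|\le p$. Use the batch

$$Y_j=\{u_j+\delta_j^sO_j\beta:\beta\in\mathcal I\}.$$

Derivatives below are taken along the columns of $O_j$. The set $\mathcal I$ is closed under lowering indices, and the $r$th derivatives of $F$ are locally Lipschitz. Forward differences therefore give $\partial^\beta F(u_j)$, for $\beta\in\mathcal I$, with error $O(\delta_j^s)$.

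Assume (7), with $j\ge1$ and $\rho$ small. Then $\ell=\|u_j-u_{j-1}\|$ lies between $\delta_{j-1}/2$ and $2\delta_{j-1}$. For an omitted index $\beta=(r-b,\beta')$, where $b=|\beta'|\le2r-s$, consider

$$\psi(v)=\partial^{(0,\beta')}F(u_j+vO_je_1),\qquad0\le v\le\ell .$$

All derivatives of $F$ of order below $r$ have been estimated at both $u_j$ and $u_{j-1}$. Hence $\psi^{(l)}(0)$ and $\psi^{(l)}(\ell)$ are known, with error $O(\ell^s)$, for $l<r-b$. Form their Hermite interpolant, of degree below $2(r-b)$. Estimate $\partial^\beta F(u_j)$ by its $(r-b)$th derivative at $0$.

The Taylor polynomial of $\psi$ at $0$ of degree $\lceil s\rceil-1-b$ is reproduced by this interpolation, because $s-b\le2(r-b)$. The data of order $l$ differ from those of this polynomial by $O(\ell^{s-b-l})$. Scaling to $[0,1]$ shows that the estimate has error $O(\ell^{s-r})$.

Let $M_j$ be the Taylor polynomial of degree $r$ at $u_j$ built from all these estimates. Then (8) holds with $r$ in place of $d$ and

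$$\eta_j=\delta_j^{r+1}+\delta_j^r\delta_{j-1}^{s-r}\le2\rho\,\delta_{j+1}.$$

The last inequality uses $t<r+1$ and $t=r+(s-r)/t$.

The proofs of Lemma 3.2 and Theorem 3.3 need only (8) and the fact that $Y_j$ lies within $C\delta_j$ of $z_j$. They therefore apply to this variant. □

## 4. Optimality results

A *deterministic $p$-point method* is any rule that, from $x^{(0)}$ and the values of $F$ on its first $i$ batches, selects an approximation $x^{(i)}$ and a next batch of at most $p$ points. Memory and arithmetic are unrestricted, and $x^{(i)}$ need not be an evaluation point.

Let $\omega(n,p,s)$ be the supremum of the R-orders that such methods can guarantee for all problems satisfying (i)–(iii). We allow $s=\infty$, meaning $F\in C^\infty$. Clearly $\omega$ is nondecreasing in $s$, and $\omega\ge\sigma$ for finite $s$.

The sharpest bound for $C^\infty$ maps rests on the following lemma. It is a weak dual form of Green's hyperplane restriction theorem [7], and we prove it by a standard submodularity argument. The *$r$-jet* of a polynomial at $x$ is the list of its derivatives of order at most $r$ at $x$.

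**Lemma 4.1.** *For every subspace $L\subseteq\Pi_{r+1}$, there is a point at which the $r$-jet map on $L$ has rank at least $(N_r/N_{r+1})\dim L$.*

**Proof.** Identify $\Pi_{r+1}$ with the space $V$ of forms of degree $r+1$ in $n+1$ variables. For $w\in\mathbb R^{n+1}$, let $\pi_w$ send a form to its derivatives of order $r$ at $w$. By Euler's identity, $\pi_{(1,x)}$ has the same kernel as the $r$-jet map at $x$.

Put $R(L)=\max_w\dim\pi_w(L)$. The maximum is attained outside a proper algebraic cone. It is therefore attained at a point $(1,x)$, and simultaneously for any finite family of subspaces. Consequently

$$R(L+L')+R(L\cap L')\le R(L)+R(L').$$

The function $\phi(L)=R(L)-(N_r/N_{r+1})\dim L$ satisfies the same inequality. So the sum of two minimizers of $\phi$ is a minimizer, and there is a unique largest one.

Linear changes of variables preserve $\phi$. The largest minimizer is thus invariant under $GL_{n+1}(\mathbb R)$. This group acts irreducibly on $V$, so that minimizer is $\{0\}$ or $V$. Since $\phi$ vanishes on both, $\phi\ge0$. □

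Put

$$\lambda=\lambda(q,1),\qquad K=\left\lceil\Big(\frac{N_r}{p}-q\Big)\frac{n+r+1}{r+1}\right\rceil-1 .$$

Thus $K$ is the largest nonnegative integer with

$$KpN_r<(N_r-qp)N_{r+1}.\tag{10}$$

**Theorem 4.2.** *For all $n,p\ge1$:*

(a) $\omega(n,p,s)\le s$ *for* $1<s<\infty$;

(b) $\omega(n,p,s)\le\lambda(q,s-r)$ *for* $r<s<\infty$;

(c) $\omega(n,p,\infty)\le\lambda(q-1,1)$;

(d) $\omega(n,p,\infty)\le\lambda+3r\lambda^{-q-K}$.

**Proof.** As in [2], we repeatedly move the zero without changing any value already seen. Fix a method started at $0$. Prefix $q+K$ empty batches, which does not affect its order. Denote its batches by $Y_1,Y_2,\dots$, and let $Y_j$ be empty for $j\le0$.

In the four cases define $E(t)$, respectively, as

$$s,\qquad r+(s-r)t^{-q},\qquad\frac r{1-t^{-q}},\qquad r+t^{-q}+\frac{r\,t^{-q-K}}{1-t^{-q}} .$$

Fix $t$ larger than the asserted bound. Then $t>E(t)$. This is immediate in (a)–(c). For (d), note that $\lambda^{-q}=\lambda-r<2/3$, since otherwise $\lambda\ge5/3$ and $\lambda^{-q}\le3/5$. Hence $E(t)\le E(\lambda)<\lambda+3r\lambda^{-q-K}$.

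Put $h_j=\exp(-At^j)$, with $A$ large. Positive constants $c,C$ below do not depend on $A$ or on the stage. We construct smooth maps $F_j$ with zeros $v_j$, starting from $F_0(x)=x$ and $v_0=0$. The point $v_j$ will lie in the closed ball $B_j$ with centre $v_{j-1}$ and radius $h_j$. For large $A$, all these balls lie in $\frac12U$, where $U$ is the unit ball.

*Step 1: two polynomial facts.* Write $\|P\|_B=\max_B|P|$. For polynomials of bounded degree and balls $B\subseteq B'$ of radii $h\le h'$, equivalence of norms gives

$$h^{|\beta|}|\partial^\beta P(\text{centre of }B)|\le C\|P\|_B,\qquad\|P\|_B\ge c\,(h/h')^{\deg P}\|P\|_{B'}.\tag{11}$$

Next, given a bounded number of nonzero polynomials of bounded degree, there is $v\in B$ such that each of them satisfies

$$|P(x)|\ge c\|P\|_B\qquad\text{whenever }\|x-v\|\le ch.\tag{12}$$

To see this, scale $B$ to $U$ and normalize each polynomial to norm one. By compactness, their product has norm bounded below. At a maximum point of its modulus, every factor is bounded below in modulus. Bounded gradients extend this to a fixed neighbourhood.

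*Step 2: choice of $v_j$.* The values of $F_{j-1}$ on $Y_1,\dots,Y_{j-1}$ determine $x^{(j-1)}$ and $Y_j$. Choose $v_j\in B_j$ by (12), applied to the following polynomials:

- $\|x-y\|^2$, for each $y\in Y_j\cup\{x^{(j-1)}\}$;
- a nonzero $P_j\in\Pi_r$ vanishing on $Y_{j-q+1},\dots,Y_j$, which exists because $qp<N_r$;
- the polynomials $\Delta_j$ and, if $j>q$, $S_j$ defined below.

For large $A$, the ratio $\sum_{l>j}h_l/h_j$ is uniformly small. Thus (12), for this family and $B=B_j$, holds at every $v_l$ with $l\ge j$. In particular, for some $c_0\in(0,1]$,

$$\|v_l-y\|\ge c_0h_j\qquad(l\ge j,\ y\in Y_j\cup\{x^{(j-1)}\}).\tag{13}$$

To define $\Delta_j$, take a subspace $L_j\subseteq\Pi_{r+1}$ of codimension $Kp$ whose elements vanish on $Y_{j-K+1},\dots,Y_j$. Use coordinates in which $B_j$ is the unit ball, and a basis of $L_j$ orthonormal for the coefficient inner product. Let $\Delta_j(x)$ be the sum of the squared minors of order $qp+1$ of the $r$-jet map at $x$.

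By Lemma 4.1 and (10), this map has rank greater than $qp$ somewhere. This is true for every subspace of codimension $Kp$. Compactness of the set of orthonormal bases therefore gives $\|\Delta_j\|_{B_j}\ge c$.

For $j>q$, stage $j-q$ has ensured $\Delta_{j-q}(v_{j-1})\ge c$. The singular values of the corresponding jet map are bounded above, so at least $qp+1$ of them are bounded below. The span of the associated right singular vectors contains a nonzero $S_j\in L_{j-q}$ that also vanishes on $Y_{j-q+1},\dots,Y_j$. For some $|\beta|\le r$,

$$h_{j-q}^{|\beta|}\,|\partial^\beta S_j(v_{j-1})|\ge c\|S_j\|_{B_{j-q}}.$$

Thus $S_j$ vanishes on the last $q+K$ batches, and (11) gives

$$\|S_j\|_{B_j}\ge c\,(h_j/h_{j-q})^r\|S_j\|_{B_{j-q}}\ge c\,h_j^r\,h_{j-q}\|S_j\|_U.\tag{14}$$

*Step 3: moving the zero.* Let $\chi$ be smooth, equal to $1$ on $\frac12U$ and to $0$ outside the interior of $U$. Write $v=v_{i+1}$. For $i\le q+K$, take $g_i=\chi$. For larger $i$, take in the four cases

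$$\begin{aligned}
\text{(a)}\quad g_i(x)&=\chi\big((x-v)/(c_0h_i)\big),\\
\text{(b)}\quad g_i(x)&=P_i(x)\,\chi\big((x-v)/(c_0h_{i-q})\big),\\
\text{(c)}\quad g_i&=\chi\,P_i\,P_{i-q}\,P_{i-2q}\cdots,\\
\text{(d)}\quad g_i&=\chi\,S_i\,P_{i-q-K}\,P_{i-2q-K}\cdots,
\end{aligned}$$

where the products run over positive indices. By construction and (13), $g_i$ vanishes on $Y_1,\dots,Y_i$.

Let $\|\cdot\|_s$ be the $C^{d,\alpha}$ norm on $\mathbb R^n$. We claim that

$$|g_i(v)|\ge c^{\,i+1}h_i^{E(t)}\|g_i\|_s .\tag{15}$$

This is clear for $g_i=\chi$. In (a) it follows by scaling.

In (b), let $B'$ have centre $v_{i-1}$ and radius $3h_{i-q}$. Scaling, (11) and (12) give

$$\|g_i\|_s\le Ch_{i-q}^{-s}\|P_i\|_{B'},\qquad |g_i(v)|\ge c\,(h_i/h_{i-q})^r\|P_i\|_{B'},$$

and (15) follows.

In (c) and (d), normalize every polynomial factor to norm one on $U$. Then $\|g_i\|_s\le C^{i+1}$. By (11), (12) and (14), we have $|P_l(v)|\ge ch_l^r$ and $|S_i(v)|\ge ch_i^rh_{i-q}$. Multiplying these bounds and summing the geometric series of exponents proves (15). In these two cases it holds for every finite $s$, with $c$ depending on $s$.

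Now set

$$F_{i+1}(x)=F_i(x)-\frac{g_i(x)}{g_i(v)}F_i(v).$$

This map vanishes at $v_{i+1}$ and agrees with $F_i$ on the first $i$ batches. As long as $\|F_i'-I\|\le\frac12$ everywhere, we have $\|F_i(v)\|\le2h_{i+1}$, and so

$$\|F_{i+1}-F_i\|_s\le C^{i+1}\exp\big(-At^i(t-E(t))\big).$$

These bounds are summable, and their sum tends to zero as $A\to\infty$. For large $A$, induction therefore gives $\|F_i'-I\|\le\frac12$ for all $i$.

*Step 4: the limit.* The maps $F_i$ converge to a map $F$ of smoothness $s$. In (c) and (d) the series converges in every norm $\|\cdot\|_s$, so $F\in C^\infty$. Since $\|F'-I\|\le\frac12$, assumptions (i) and (iii) hold, and $x^*=\lim v_i$ is the only zero.

Applied to $F$, the method receives exactly the values used in the construction. By (13),

$$\|x^{(i)}-x^*\|\ge c_0\exp(-At^{i+1})\qquad\text{for all }i.$$

Its R-order on $F$ is thus at most $t$. □

For $s=2$ the series converges in $C^2$. Hence the bounds also hold for the smaller class considered in [1].

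**Theorem 4.3.** *Let $s=d+\alpha<\infty$.*

(a) *If $q_d\in\{0,q\}$, then $\omega(n,p,s)=\sigma(n,p,s)$. This covers the cases $p\ge N_{d-1}$ and $2p\ge N_d$. When $p\ge N_{d-1}$, the optimal order is the positive root of*

$$t^m-d\,t^{m-1}-\alpha=0,\qquad m=\lceil N_d/p\rceil .$$

*In particular, $\omega(n,p,2)=\tau_{\lfloor n/p\rfloor}$ for all $n$ and $p$.*

(b) *If* (9) *holds, then $\omega(n,p,s)=\frac12\big(r+\sqrt{r^2+4(s-r)}\big)$.*

**Proof.** (a) If $q_d=0$, then (2) gives $\sigma=s$. If $q_d=q$, then $q_l=0$ for $l<r$ and $q_l=q$ for $r\le l\le d$, so $\sigma=\lambda(q,s-r)$. Theorems 3.3 and 4.2 therefore match.

The condition $p\ge N_{d-1}$ means $d\le r$, and $2p\ge N_d$ means $q_d\le1$. Each implies $q_d\in\{0,q\}$. Under the first, (2) is the displayed equation.

(b) Condition (9) gives $N_r-p\le N_{r-1}\le p$, so $q=1$. Now combine Theorems 3.5 and 4.2(b). □

**Theorem 4.4.** *For all $n,p\ge1$ and $r+1\le s\le\infty$,*

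$$\lambda\le\omega(n,p,s)\le\min\{\lambda(q-1,1),\ \lambda+3r\lambda^{-q-K}\}.\tag{16}$$

*Let $n\to\infty$ with $r$ fixed and $p/N_r\to\mu\in(0,1)$, where $1/\mu$ is not an integer. Then, for some $c>0$ and uniformly in $s\ge r+1$,*

$$\omega(n,p,s)=\lambda(\lfloor1/\mu\rfloor,1)+O(e^{-cn}).$$

*In particular, if $p/n\to\mu$, then $\omega(n,p,\infty)=\tau_{\lfloor1/\mu\rfloor}+O(e^{-cn})$.*

**Proof.** We have $\sigma(n,p,r+1)=\lambda$. Monotonicity in $s$ and Theorem 4.2 give (16). In the stated limit, $q=\lfloor1/\mu\rfloor$ for large $n$, and $N_r/p-q$ has a positive limit. Hence $K$ grows linearly with $n$. □

The gain from extra smoothness does not vanish for every sequence of batch sizes. Take $p=N_2-1=n(n+3)/2$. Then $\lambda=1+\sqrt2$, whereas Theorem 4.3(b) gives

$$\omega(n,p,4)=1+\sqrt3\qquad\text{for every }n.$$

For $n\ge3$, this example also shows that $\omega=\sigma$ fails in general. Indeed, $N_2>p$ and $N_l-N_{l-1}\ge\binom{n+2}3>p$ for $l\ge3$, so $q_l\ge l-1$ for $l\ge2$. Equation (2) then gives $\sigma<2+1/(\sigma-1)$. Thus $\sigma<(3+\sqrt5)/2<1+\sqrt3$, however large $s$ is.

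## 5. Implementation

The user supplies a valid smoothness $s$, but no Hölder constant or bound on $J^{-1}$. Patterns may be drawn at random once, and their admissibility checked through (6).

For $s=2$ the model need not be formed. When (4) is defined, $z_{j+1}=\sum_\nu c_\nu y_\nu$, where the $y_\nu$ are the $n+1$ nodes and

$$\sum_\nu c_\nu F(y_\nu)=0,\qquad\sum_\nu c_\nu=1 .$$

At most $p$ columns of this system change between iterations, so a QR factorization can be updated in $O(pn^2)$ operations. This is the same order of work as a rank-$p$ change of the iteration matrix.

The efficiency index in [1] is the logarithm of the order divided by the work per iteration. Since $\log\tau_a\sim(\log a)/a$, Corollary 3.4 multiplies its numerator by a factor tending to $2+1/k$ as $n\to\infty$ with $k$ fixed.

Any finite procedure that does not increase the residual, such as a few damped secant steps, may be inserted before each sweep without affecting Theorem 3.3. All results assume exact arithmetic. The clustered variant uses very small differences and would require high precision.

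## 6. Some numerical values

Table 1 evaluates the proved bounds for $n=100$ and the values of $k$ recommended for that dimension in [1, Table 1]. No computational experiments are reported. The last column bounds, by (16), how much any deterministic $p$-point method could add to the BIS order if $F$ were known to be $C^\infty$.

Table 1. Guaranteed R-orders for $n=100$ and $p=2k+1$

| $k$ | $p$ | PUS-Method [1] | BIS-Method, $s=2$ (optimal) | Bound on $\omega(n,p,\infty)-\omega(n,p,2)$ |
|---|---|---|---|---|
| 5 | 11 | 1.119 | 1.197 | $1.6\cdot10^{-2}$ |
| 10 | 21 | 1.197 | 1.325 | $10^{-5}$ |
| 20 | 41 | 1.325 | 1.466 | $3\cdot10^{-4}$ |
| 25 | 51 | 1.380 | 1.618 | $2\cdot10^{-10}$ |
| 50 | 101 | 1.618 | 2 | $2\cdot10^{-15}$ |
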